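\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}

\newcommand{\set}[1]{\{#1\}}
\newcommand{\Ror}{R_{\mathrm{or}}}
\newcommand{\Rno}{R_{\mathrm{no}}}

\title{The Core of Hedonic Games under\\ Conjunctive Substitution: A Trichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
\noindent We determine which preference languages guarantee stable outcomes in
hedonic games. Here, a \emph{language} is any collection of weak orders over
truth assignments. A player states her preferences by picking one of these
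orders and replacing each variable by a non-empty conjunction of atoms of the
form `$j$ is in my coalition'. We prove that such a language guarantees a
non-empty core if and only if it is contained in one of three explicit
languages. The first extends P\'apai's Intersection Restriction so as to include
all dichotomous preferences. The second, which to our knowledge is new, includes
both the dichotomous and the top responsive preferences. In the third, the grand
coalition is best for everyone. In all three cases, at most $n-1$ deviations
lead from one of the two trivial partitions of the $n$ players into the core.
For every other finite language, deciding whether the core is non-empty is
$\Sigma_2^p$-complete. In the same framework, we characterise the languages that
guarantee strict core stability, Nash stability, and individual stability.
\end{abstract}

\section{Introduction}

In a hedonic game, a set of players is to be divided into coalitions, and each
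player judges the outcome by her own coalition alone \citep{DG80,BJ02}. Such a
game may have no stable outcome, and much of the literature is a search for
restrictions on preferences under which one exists. \citet{AHLW} showed that
dichotomous preferences guarantee a non-empty core. In their \emph{Boolean
hedonic games}, each player~$i$ has a single goal, a propositional formula over
atoms~$ij$ saying that $i$ and~$j$ are together. As a next step they proposed
giving each player several goals in order of priority. Two goals per player,
however, are enough to make the core empty (Example~\ref{ex}). How much, then,
can a preference language express before it loses the guarantee? And are there
entirely different languages that also have it?

In this paper, we answer these questions for all languages in which a group of
players may be named wherever a single player may. A player who can rank
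coalitions according to whether they contain Ann or Bob can then rank them in
the same way according to whether they contain all of one team or all of
another. In logical terms, non-empty conjunctions of atoms may be substituted
for variables. We make no other assumption. In particular, indifferences and any
number of preference levels are allowed.

Our main result, Theorem~\ref{thm:main}, is that exactly three maximal languages
of this kind guarantee a non-empty core. One is trivial, as all players like the
grand coalition best. The other two correspond to opposite ways of forming
coalitions. With \emph{mergeable} preferences, the core is reached from the
partition into singletons by a sequence of mergers. With \emph{splittable}
preferences, it is reached from the grand coalition by a sequence of secessions.
Dichotomous preferences are both mergeable and splittable. Thus, within this
framework, the existence theorem of \citeauthor{AHLW} has exactly two maximal
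extensions, and the two cannot be combined.

The closest earlier result is due to \citet{Papai}. Under a different richness
assumption, she characterised the domains with a non-empty core by a single
condition, Intersection Restriction, which coincides with mergeability for
strict preferences. That condition does not account for top responsive
preferences \citep{AR04}, which can violate it and yet guarantee a non-empty
core. We show that these preferences are splittable, and that under conjunctive
substitution no further non-trivial case exists.

The same boundary governs computation. For a finite language with the guarantee,
$n^2$ calls to a SAT oracle suffice to find a core stable partition. For a
finite language without it, the existence problem is $\Sigma_2^p$-complete
(Theorem~\ref{thm:complexity}). We also characterise the languages that
guarantee strict core stability, Nash stability, and individual stability
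(Theorem~\ref{thm:other}). Finally, we show that the trichotomy fails if only
single atoms may be substituted (Proposition~\ref{prop:atomic}). We do not
classify languages under that weaker operation.

\section{Preliminaries}

We begin by fixing notation for partitions, preferences, and stability.

\paragraph{Coalitions and partitions}
Let $N$ be a finite set of $n$ players. A \emph{coalition} is a non-empty subset
of~$N$, and it is \emph{proper} if it differs from~$N$. The members of a
partition~$\pi$ of~$N$ are its \emph{cells}, and $\pi(i)$ is the cell
containing~$i$. A set of players is \emph{assembled} in~$\pi$ if it lies within
one cell. Following \citet{AHLW}, we write $\pi[T\to\emptyset]$ for the
partition obtained when the members of~$T$ leave their cells and form the
cell~$T$.

\paragraph{Hedonic games and solution concepts}
A \emph{hedonic game} gives each player~$i$ a weak order $\succeq_i$, that is, a
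complete and transitive relation, on the coalitions containing~$i$. Its strict
and symmetric parts are $\succ_i$ and~$\sim_i$.

A coalition~$T$ \emph{blocks}~$\pi$ if $T\succ_i\pi(i)$ for all $i\in T$. It
\emph{weakly blocks}~$\pi$ if $T\succeq_i\pi(i)$ for all $i\in T$, strictly for
some~$i$. The \emph{core} consists of the partitions that are not blocked, and
the \emph{strict core} of those that are not weakly blocked. A \emph{move} for
player~$i$ is a set $S\in\pi\cup\set{\emptyset}$ with
$S\cup\set i\succ_i\pi(i)$. The move is \emph{accepted} if
$S\cup\set i\succeq_j S$ for all $j\in S$. A partition is \emph{Nash stable} if
nobody has a move, and \emph{individually stable} if nobody has an accepted
move. Each of these four concepts implies that $\pi(i)\succeq_i\set i$ for
all~$i$.

\paragraph{Prioritised goals}
A \emph{goal} of player~$i$ is a propositional formula over the atoms $ij$ with
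$j\neq i$. The atom~$ij$ holds in a coalition $S\ni i$ if $j\in S$. We
abbreviate $ij\wedge ik$ to $ijk$, and likewise for longer conjunctions. A list
$(\gamma^1,\dots,\gamma^m)$ of goals gives each coalition a \emph{level}, namely
the largest $t\le m$ such that $\gamma^1,\dots,\gamma^t$ all hold in it. Higher
levels are preferred. Boolean hedonic games are the case $m=1$.

\begin{example}\label{ex}
Six players have the following lists of goals.
\begin{align*}
1&\colon(124\vee136,\ 124) & 4&\colon(\neg4123,\ 412)\\
2&\colon(235\vee214,\ 235) & 5&\colon(\neg5123,\ 523)\\
3&\colon(316\vee325,\ 316) & 6&\colon(\neg6123,\ 613)
\end{align*}
Let $C_1=\set{1,2,4}$, $C_2=\set{2,3,5}$, and $C_3=\set{1,3,6}$, with indices
modulo~$3$. If two of these sets are assembled, one of the players $4$, $5$, $6$
is with all of $1$, $2$, $3$ and would rather be alone. Otherwise there is
a~$j$ such that neither $C_j$ nor $C_{j+1}$ is assembled, and then $C_j$ blocks.
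So the core is empty.
\end{example}

\section{Preference Languages}

We now separate the form of a preference from the names of the players that
occur in it, and state the main result.

\paragraph{Rankings}
A \emph{ranking}~$R$ consists of a finite set~$X$ of variables and a weak
order~$\succeq$ on the subsets of~$X$. We call these subsets \emph{patterns} and
read them as truth assignments. A \emph{language}~$\Gamma$ is any class of
rankings, possibly with different sets of variables. The preferences of a
player~$i$ are themselves a ranking on $N\setminus\set i$, once a coalition~$S$
is identified with $S\setminus\set i$. The empty pattern then stands for being
alone.

\paragraph{Substitution}
A \emph{(conjunctive) substitution}~$\sigma$ from~$X$ to a finite set~$X'$
assigns to each $x\in X$ a non-empty set $\sigma(x)\subseteq X'$. These sets may
overlap or coincide, and they need not cover~$X'$. The pattern of
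$S\subseteq X'$ is
\[
p(S)=\set{x\in X:\sigma(x)\subseteq S}.
\]
The ranking $R\sigma$ on~$X'$ compares $S$ and~$T$ as $R$ compares $p(S)$
and~$p(T)$. If $R$ is given by a list of formulas and $X'=N\setminus\set i$,
this amounts to replacing each variable~$x$ by $\bigwedge_{j\in\sigma(x)}ij$.
Clearly, $p$ preserves inclusion, and
\begin{equation}\label{eq:p}
p(\emptyset)=\emptyset,\qquad p(X')=X,\qquad p(S\cap T)=p(S)\cap p(T).
\end{equation}

A \emph{$\Gamma$-game} is a hedonic game in which the preferences of each
player~$i$ are $R_i\sigma_i$, for some $R_i\in\Gamma$ and some substitution
$\sigma_i$ to $N\setminus\set i$. The language~$\Gamma$ \emph{guarantees} a
solution concept if every $\Gamma$-game has a partition satisfying it.

\paragraph{Three conditions}
A ranking on~$X$ is \emph{mergeable}, \emph{splittable}, or \emph{gregarious} if
the respective condition below holds for all patterns $A$, $B$, and~$W$.
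\begin{center}
\begin{tabular}{ll}
\toprule
mergeable & if $A\succ B\succ\emptyset$, then $A\cap B\succeq B$\\
splittable & if $A\cup B\subseteq W$, $A\succ B\succ W$, and
$A\succ\emptyset$, then $A\cap B\succeq A$\\
gregarious & $X\succeq A$\\
\bottomrule
\end{tabular}
\end{center}
The premises of the first two conditions involve three distinct preference
levels. Hence every dichotomous ranking is both mergeable and splittable.

\begin{lemma}\label{lem:closed}
If $R$ is mergeable, splittable, or gregarious, then so, respectively, is every
$R\sigma$.
\end{lemma}
\begin{proof}
If subsets of~$X'$ satisfy the premise of a condition in $R\sigma$, their
patterns satisfy it in~$R$. By~\eqref{eq:p}, the conclusion for the patterns is
the conclusion for the subsets.
\end{proof}

\begin{theorem}[Trichotomy]\label{thm:main}
Under conjunctive substitution, a language~$\Gamma$ guarantees core stability if
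and only if at least one of the following holds:
\begin{enumerate}
\item[$(i)$] all rankings in $\Gamma$ are mergeable;
\item[$(ii)$] all rankings in $\Gamma$ are splittable;
\item[$(iii)$] all rankings in $\Gamma$ are gregarious.
\end{enumerate}
If none holds, some $\Gamma$-game with $20$ players, using at most three
rankings of~$\Gamma$, has an empty core.
\end{theorem}

Sufficiency is proved in Section~\ref{sec:suff} and necessity in
Section~\ref{sec:nec}.

\begin{examplecont}
The lists $(a\vee b,\ a)$ and $(\neg(a\wedge b),\ a)$ define the following
rankings, where we omit braces from patterns:
\[
\Ror\colon\ ab\sim a\succ b\succ\emptyset,\qquad\qquad
\Rno\colon\ a\succ\emptyset\sim b\succ ab.
\]
Our game is an $\set{\Ror,\Rno}$-game. For instance, player~$1$ uses $\Ror$ with
$\sigma(a)=\set{2,4}$ and $\sigma(b)=\set{3,6}$, and player~$4$ uses $\Rno$ with
$\sigma(a)=\set{1,2}$ and $\sigma(b)=\set3$. The ranking $\Ror$ is not
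mergeable, and $\Rno$ is neither splittable nor gregarious.
\end{examplecont}

No case of the theorem is redundant. Of the three conditions, $\Rno$ satisfies
only the first, and $a\succ ab\succ b\succ\emptyset$ satisfies only the second.
The ranking $abc\succ a\succ b\succ\emptyset$, with all other patterns tied
below~$\emptyset$, satisfies only the third.

\section{Merging and Splitting}\label{sec:suff}

If all preferences are gregarious, the partition $\set N$ is in the core. The
other two cases use one process with two different starting points. A
\emph{minimal deviation} replaces $\pi$ by $\pi[T\to\emptyset]$, where $T$
blocks~$\pi$ and no proper subset of~$T$ does. A minimal deviation is possible
exactly when $\pi$ is outside the core.

\begin{proposition}\label{prop:merge}
If all players have mergeable preferences, every sequence of minimal deviations
from the partition into singletons has length at most $n-1$.
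\end{proposition}
\begin{proof}
Let the sequence be $\pi_0,\pi_1,\dots$, with $\pi_t=\pi_{t-1}[T_t\to\emptyset]$.
We show by induction that $T_t$ is a union of cells of $\pi_{t-1}$. If this
holds for the earlier steps, none of them has made any player worse off. Thus
$\pi_s(i)\succeq_i\set i$ for all $s<t$ and all~$i$.

Let $S$ be a cell of $\pi_{t-1}$ that meets~$T_t$. If $S$ is a singleton, then
$S\subseteq T_t$. Otherwise $S=T_s$ for some $s<t$, and each $i\in S\cap T_t$
has
\[
T_t\succ_i S\succ_i\pi_{s-1}(i)\succeq_i\set i.
\]
Mergeability gives $S\cap T_t\succeq_i S$. So $S\cap T_t$ blocks $\pi_{s-1}$,
and the minimality of~$T_s$ yields $S\subseteq T_t$.

A cell cannot block its own partition. Every step therefore merges at least two
cells.
\end{proof}

\begin{proposition}\label{prop:split}
If all players have splittable preferences, every sequence of minimal deviations
from $\set N$ has length at most $n-1$.
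\end{proposition}
\begin{proof}
Use the same notation, now with $\pi_0=\set N$, and put
$W_t=N\setminus(T_1\cup\dots\cup T_t)$. We show by induction that
$T_t\subsetneq W_{t-1}$, so that $\pi_t=\set{T_1,\dots,T_t,W_t}$. The bound then
follows.

Suppose that $T_t$ meets an earlier~$T_s$, and take the least such~$s$. Both
$T_t$ and~$T_s$ lie in $W_{s-1}$, and each $i\in T_s\cap T_t$ has
\[
T_t\succ_i T_s\succ_i W_{s-1}=\pi_{s-1}(i).
\]
Moreover, $T_s\succeq_i\set i$, since otherwise $\set i$ would be a proper
subset of~$T_s$ blocking $\pi_{s-1}$. Hence $T_t\succ_i\set i$, and
splittability gives $T_s\cap T_t\succeq_i T_t\succ_i T_s$. It follows that
$T_s\cap T_t$ differs from~$T_s$ and blocks $\pi_{s-1}$, contrary to the
minimality of~$T_s$.

Thus $T_t\subseteq W_{t-1}$. The inclusion is strict because $W_{t-1}$ is a cell
of $\pi_{t-1}$.
\end{proof}

Together with Lemma~\ref{lem:closed}, these propositions prove sufficiency in
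Theorem~\ref{thm:main}.

\paragraph{Prioritised goals}
Each proposition gives a syntactic way of adding priority levels to a Boolean
hedonic game. A \emph{Horn} formula is a conjunction of clauses with at most one
positive literal each, and its models are closed under intersection. A
\emph{positive} formula is built from atoms with $\wedge$ and~$\vee$, and its
models are closed under supersets.

\begin{corollary}
Let every player have a list of goals, of any length, whose last member is
arbitrary. If all the other goals in the game are Horn, or if all of them are
positive, then the core is non-empty.
\end{corollary}
\begin{proof}
Consider a list of length~$m$ and patterns $A\succ B$. The level~$t$ of~$B$ is
less than~$m$, and both $A$ and~$B$ satisfy the first~$t$ goals. In the Horn
case, so does $A\cap B$, which proves mergeability. In the positive case, so
does every $W\supseteq B$. Then $B\succ W$ is impossible, which proves
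splittability.
\end{proof}

Example~\ref{ex} shows that the two kinds of list cannot be mixed.

\paragraph{Top responsiveness}
We use the definition as stated by \citet{AB12}. A ranking is \emph{top
responsive} if every pattern~$S$ has a unique best subset $\mathit{ch}(S)$, and
$S\succ T$ holds whenever $\mathit{ch}(S)\succ\mathit{ch}(T)$, and also whenever
$\mathit{ch}(S)=\mathit{ch}(T)$ and $S\subsetneq T$. The existence theorem of
\citet{AR04} is then a special case of Proposition~\ref{prop:split}.

\begin{proposition}
Every top responsive ranking is splittable.
\end{proposition}
\begin{proof}
Let $S\subseteq W$ and $S\succ W$. If $\mathit{ch}(S)\neq\mathit{ch}(W)$, then
$\mathit{ch}(W)\succ\mathit{ch}(S)$ and so $W\succ S$, a contradiction. Now let
$A\cup B\subseteq W$ and $A\succ B\succ W$. By what we have just seen,
$\mathit{ch}(A)=\mathit{ch}(B)=\mathit{ch}(W)$. This set lies in $A\cap B$, so
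$\mathit{ch}(A\cap B)=\mathit{ch}(A)$, and hence $A\cap B\succeq A$.
\end{proof}

\section{Substitution and Instability}\label{sec:nec}

Throughout this section, $\Gamma$ contains a ranking that is not gregarious, one
that is not mergeable, and one that is not splittable. They need not be
distinct. We turn each failure into a gadget and then combine the gadgets.

\paragraph{Teams and blocs}
The players of our games come in disjoint pairs, called \emph{teams}. A
\emph{bloc} is a union of teams. We specify the preferences of a team~$Z$ by
choosing a ranking in~$\Gamma$ and sending each of its variables~$x$ to a bloc
$g(x)\supseteq Z$. Player $i\in Z$ uses $\sigma_i(x)=g(x)\setminus\set i$, which
is non-empty because it contains her team-mate. Her pattern in a coalition
$S\ni i$ is thus $\set{x:g(x)\subseteq S}$. Variables that we do not mention are
sent to~$N$, so they occur in the pattern of no proper coalition.

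A team~$Z$ \emph{rests} in a partition if it is arranged as follows. It forms a
cell of its own if the pattern $\set{x:g(x)=Z}$ is at least as good
as~$\emptyset$, and it forms two singleton cells otherwise. A coalition
containing no bloc $g(x)\neq Z$ offers only these two patterns. Hence:
\begin{equation}\label{eq:rest}
\parbox{.82\textwidth}{if $Z$ rests and $i\in Z$ strictly prefers $S$ to her
cell, then $S$ contains some bloc $g(x)\neq Z$.}
\end{equation}

\paragraph{Objectors}
Take a ranking on~$X$ that is not gregarious, and let $P$ be one of its best
patterns. Then $P\succ X$. A team~$Z$ \emph{objects to} a bloc $H\supsetneq Z$
if it sends the variables in~$P$ to~$Z$ and all others to~$H$.

\begin{lemma}\label{lem:object}
Let $Z$ object to~$H$. If $H$ is assembled in~$\pi$, then $Z$ blocks~$\pi$. If
$Z$ is assembled and $H$ is not, then no coalition blocking~$\pi$ meets~$Z$.
\end{lemma}
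\begin{proof}
A coalition containing~$Z$ gives its two members the pattern~$X$ if it
contains~$H$, and the best pattern~$P$ otherwise.
\end{proof}

Both games built from teams in the proofs of Theorems~\ref{thm:main}
and~\ref{thm:complexity} have a \emph{sentinel}, a team that objects to~$N$. It
blocks $\set N$, and so lets us confine attention to proper coalitions.

\paragraph{Choosers}
Take a ranking that is not mergeable, with $A\succ B\succ\emptyset$ and
$B\succ A\cap B$. Both $A\setminus B$ and $B\setminus A$ are non-empty. A
team~$Z$ is a \emph{chooser} with \emph{first bloc} $F\supsetneq Z$ and
\emph{second bloc} $G\supsetneq Z$ if it sends $A\cap B$ to~$Z$, $A\setminus B$
to~$F$, and $B\setminus A$ to~$G$.

\begin{lemma}\label{lem:choose}
Let $i$ belong to this chooser. Among the proper coalitions containing~$i$, call
those that contain $F$ but not~$G$ \emph{high}, those that contain $G$ but
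not~$F$ \emph{middle}, and those that contain neither \emph{low}. Then $i$
strictly prefers high to middle and middle to low. She is indifferent among the
high coalitions, and among the middle ones.
\end{lemma}
\begin{proof}
High coalitions have pattern~$A$, middle ones have pattern~$B$, and low ones
have pattern $\emptyset$ or $A\cap B$.
\end{proof}

We know nothing about coalitions that contain both blocs. The next gadget serves
to rule them out where necessary.

\paragraph{Rivals}
Let $Z$ and $Z'$ be distinct teams. Let $G\supsetneq Z$ and $G'\supsetneq Z'$ be
blocs with $G\cap Z'=G'\cap Z=\emptyset$. A coalition is \emph{ideal} for the
members of~$Z$ if it contains~$G$ and does not contain~$Z'$. It is ideal for the
members of~$Z'$ if it contains~$G'$ and does not contain~$Z$.

\begin{lemma}\label{lem:rival}
The teams $Z$ and $Z'$ can be given preferences from~$\Gamma$ with the following
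properties.
\begin{enumerate}
\item[$(i)$] Each of the four players is indifferent among her ideal coalitions
and strictly prefers them to all other proper coalitions.
\item[$(ii)$] Every partition $\pi\neq\set N$ in which $G\cup G'$ is assembled
is blocked.
\item[$(iii)$] There is a partition of $Z\cup Z'$, the \emph{standoff}, such
that any proper coalition that one of the four players strictly prefers to her
cell is ideal for her.
\end{enumerate}
\end{lemma}
We then call $Z$ and $Z'$ \emph{rivals} with blocs $G$ and~$G'$.
\begin{proof}
Take a ranking that is not splittable. It has patterns $A,B\subseteq W$ such
that, with $I=A\cap B$,
\[
A\succ B\succ W,\qquad A\succ\emptyset,\qquad A\succ I.
\]
We describe the preferences of~$Z$, those of~$Z'$ being symmetric. Send $I$
to~$Z$ and $A\setminus I$ to~$G$. For the remaining variables of~$W$ there are
two cases.
\begin{enumerate}
\item[$(a)$] If $\emptyset\succ W$ or $I\succ W$, send $W\setminus A$ to
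$G\cup Z'$.
\item[$(b)$] If $W\succeq\emptyset$ and $W\succeq I$, send $B\setminus I$ to
$Z\cup Z'$ and $W\setminus(A\cup B)$ to $G\cup Z'$.
\end{enumerate}
The pattern of $i\in Z$ in a proper coalition is then as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
the coalition contains & case $(a)$ & case $(b)$\\
\midrule
neither $G$ nor $Z'$ & $\emptyset$ or $I$ & $\emptyset$ or $I$\\
$Z'$ but not $G$ & $\emptyset$ or $I$ & $\emptyset$ or $B$\\
$G$ but not $Z'$ & $A$ & $A$\\
both $G$ and $Z'$ & $W$ & $W$\\
\bottomrule
\end{tabular}
\end{center}
Since $A$ is strictly better than $\emptyset$, $I$, $B$, and~$W$,
property~$(i)$ holds.

For~$(ii)$, note that all four players have pattern~$W$ in~$\pi$. In case~$(a)$,
a single member of~$Z$ blocks if $\emptyset\succ W$, and otherwise $Z$ blocks
with pattern~$I$. In case~$(b)$, the coalition $Z\cup Z'$ contains neither $G$
nor~$G'$. It therefore gives all four players the pattern $B\succ W$, and
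blocks.

For~$(iii)$, in case~$(a)$ let both teams rest. Each player then has a pattern
at least as good as $\emptyset$, $I$, and~$W$. In case~$(b)$ let $Z\cup Z'$ be
one cell, with pattern~$B$, which is better than $\emptyset$, $I$, and~$W$. In
both cases, the only improvement in the table is~$A$.
\end{proof}

\paragraph{The triangle}
We now imitate the odd cycle behind the roommate example of \citet{GS62}. Take
three teams $D_1,D_2,D_3$ and six teams $Z_{j,l}$ with $j\neq l$, all indices
being modulo~$3$. Their members are the \emph{triangle players}. Let $K$ be a
possibly empty bloc of other players, which will be needed in the next section.
Put
\begin{align*}
C_1&=D_1\cup D_2\cup Z_{1,2}\cup Z_{1,3}\cup K,\\
C_2&=D_2\cup D_3\cup Z_{2,1}\cup Z_{2,3},\\
C_3&=D_3\cup D_1\cup Z_{3,1}\cup Z_{3,2}.
\end{align*}
Each $D_j$ is a chooser with first bloc $C_j$ and second bloc $C_{j-1}$. The
teams $Z_{j,l}$ and $Z_{l,j}$ are rivals with blocs $C_j$ and~$C_l$.

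\begin{lemma}\label{lem:triangle}
Let $\pi\neq\set N$.
\begin{enumerate}
\item[$(i)$] If two of $C_1,C_2,C_3$ are assembled, then $\pi$ is blocked.
\item[$(ii)$] Suppose that neither $C_j$ nor $C_{j+1}$ is assembled. Let
$S\supseteq C_j$ contain no triangle player outside~$C_j$. Then
$S\succ_i\pi(i)$ for every triangle player $i\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any two of the three blocs intersect. If both are assembled, so is their union,
and $(i)$ follows from Lemma~\ref{lem:rival}$(ii)$.

In~$(ii)$, the coalition~$S$ misses $D_{j+2}$, so it is proper and contains
neither $C_{j-1}$ nor $C_{j+1}$. For a member of~$D_j$, it is high, while her
cell is middle or low. For a member of $D_{j+1}$, it is middle, while her cell
is low. For a member of $Z_{j,l}$, it is ideal, while her cell is not. Now apply
Lemmas~\ref{lem:choose} and~\ref{lem:rival}$(i)$.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{thm:main}]
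Take the triangle with $K=\emptyset$ and add a sentinel. This is a $\Gamma$-game
with ten teams, and it uses at most three rankings. The sentinel blocks
$\set N$. Any other partition in which two of the~$C_j$ are assembled is
blocked, by Lemma~\ref{lem:triangle}$(i)$. In every remaining partition, there
is a~$j$ such that neither $C_j$ nor $C_{j+1}$ is assembled. Then $C_j$ blocks,
by Lemma~\ref{lem:triangle}$(ii)$.
\end{proof}

\paragraph{Dispensing with indifference}
A player with preferences $R\sigma$ is indifferent to strangers and to
incomplete groups. The proof needs less than this. Say that a ranking $\succeq'$
on~$X'$ \emph{respects} $R\sigma$ if $S\succ'T$ whenever $p(S)\succ p(T)$ and
$S$ is a possibly empty union of sets $\sigma(x)$. Such a ranking may break ties
in any way. It may also demote, as far as it likes, any set that is not such a
union. Call a class~$\mathcal D$ of rankings \emph{substitution rich} if, for
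every $R\in\mathcal D$ and every~$\sigma$, it contains at least one ranking that
respects $R\sigma$. This notion also makes sense for classes of strict
preferences.

\begin{corollary}\label{cor:rich}
Let $\mathcal D$ be substitution rich. All games with preferences
in~$\mathcal D$ have a non-empty core if and only if the rankings
in~$\mathcal D$ are all mergeable, all splittable, or all gregarious.
\end{corollary}
\begin{proof}
Sufficiency was shown in Section~\ref{sec:suff}. For necessity, take the
$20$-player game with $\Gamma=\mathcal D$. If the sentinel's pattern~$P$ is
empty, let one of its members block $\set N$ alone. Then every blocking
coalition used in the argument is, for each of its members, either her singleton
or one of her blocs $g(x)$. Indeed, the sets of variables sent to these blocs
are non-empty: $A\setminus B$ and $B\setminus A$ for choosers; $A\setminus I$
for rivals; $I$ when $Z$ is used in case~$(a)$, as then
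$I\succ W\succeq\emptyset$; and $B\setminus I$ in case~$(b)$, as then
$B\succ I$. So all these coalitions still block when each player's ranking is
replaced by one in~$\mathcal D$ that respects it.
\end{proof}

\section{Computing Core Stable Partitions}

The aim of \citet{AHLW} was to compute stable partitions with SAT solvers. For
the core, Theorem~\ref{thm:main} also tells us when this is possible with few
calls. Fix a finite language~$\Gamma$. A $\Gamma$-game is given as input by
listing the rankings~$R_i$ and the sets $\sigma_i(x)$.

\begin{theorem}\label{thm:complexity}
Let $\Gamma$ be a finite language, used with conjunctive substitution. If
$\Gamma$ guarantees core stability, a core stable partition of a $\Gamma$-game
can be found in polynomial time with at most $n^2$ calls to a SAT oracle.
Otherwise, deciding whether a $\Gamma$-game has a non-empty core is
$\Sigma_2^p$-complete.
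\end{theorem}

\begin{proof}
Whether a given set~$U$ contains a coalition blocking a given partition is a
question in NP, so one call answers it. Ask it first for $U=N$. If the answer is
yes, go through the players in turn, deleting each from~$U$ whenever the answer
remains yes. The final~$U$ is a minimal blocking coalition. By
Propositions~\ref{prop:merge} and~\ref{prop:split}, we reach the core and
recognise it within $(n-1)(n+1)+1=n^2$ calls. The gregarious case needs no
calls.

Now let $\Gamma$ lack the guarantee. Membership in $\Sigma_2^p$ is clear. For
hardness, we use the following $\Sigma_2^p$-complete problem \citep{Stock}:
given a 3-CNF formula $\psi(\vec x,\vec y)$, is there an assignment to~$\vec x$
under which no assignment to~$\vec y$ satisfies~$\psi$? Write $\psi$ as a tree
with binary $\wedge$-nodes and $\vee$-nodes, and with literals at the leaves.

\emph{The game.} Take a sentinel, the triangle, a team~$E_v$ for each node~$v$,
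a team~$L_\ell$ for each literal~$\ell$, and a team~$O_x$ for each $x$
in~$\vec x$. In the triangle, let $K=E_r$, where $r$ is the root. The new teams
have the following preferences.
\begin{itemize}
\item For $x$ in $\vec x$, the team $O_x$ objects to
$O_x\cup L_x\cup L_{\neg x}$. For $\ell\in\set{x,\neg x}$, the team $L_\ell$ is
a chooser with first bloc $L_\ell\cup O_x$ and second bloc $L_\ell\cup C_1$.
\item For $y$ in $\vec y$, the teams $L_y$ and $L_{\neg y}$ are rivals with
blocs $L_y\cup C_1$ and $L_{\neg y}\cup C_1$.
\item Each $E_v$ is a chooser with the blocs below, where $v'$ and $v''$ are the
children of~$v$.
\end{itemize}
\begin{center}
\begin{tabular}{lll}
\toprule
node $v$ & first bloc & second bloc\\
\midrule
leaf with literal $\ell$ & $C_1\cup E_v\cup L_\ell$ & $N$\\
$\wedge$-node & $C_1\cup E_v\cup E_{v'}\cup E_{v''}$ & $N$\\
$\vee$-node & $C_1\cup E_v\cup E_{v'}$ & $C_1\cup E_v\cup E_{v''}$\\
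\bottomrule
\end{tabular}
\end{center}
This $\Gamma$-game can be constructed in polynomial time.

\emph{From a stable partition to an assignment.} Let $\pi$ be in the core. Then
$\pi\neq\set N$, and at most one~$C_j$ is assembled. If neither $C_2$ nor $C_3$
is assembled, $C_2$ blocks by Lemma~\ref{lem:triangle}$(ii)$. If $C_2$ is
assembled, $C_3$ blocks by the same lemma. So $C_3$ is assembled, and $C_1$
and~$C_2$ are not. By Lemma~\ref{lem:object}, the blocs $L_x\cup O_x$ and
$L_{\neg x}\cup O_x$ are not both assembled. Choose an assignment~$\alpha$
to~$\vec x$ such that $L_\ell\cup O_x$ is not assembled whenever
$\ell\in\set{x,\neg x}$ is true.

Suppose that $\psi$ is true under $\alpha$ and some assignment~$\beta$
to~$\vec y$. Select the root, both children of each selected $\wedge$-node, and
exactly one true child of each selected $\vee$-node. Let $T$ be the union
of~$C_1$, the teams of the selected nodes, and the teams of all true literals.
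The triangle players in~$T$ strictly prefer it to their cells, by
Lemma~\ref{lem:triangle}$(ii)$. For the team of a selected node or of a true
$\vec x$-literal, $T$ is high or middle, while the cells in~$\pi$ are low. For
the team of a true $\vec y$-literal, $T$ is ideal, while the cells in~$\pi$ are
not. Hence $T$ blocks~$\pi$, a contradiction. So no such~$\beta$ exists.

\emph{From an assignment to a stable partition.} Let $\alpha$ be an assignment
to~$\vec x$ that no~$\beta$ extends to a model of~$\psi$. Define $\pi$ as
follows. The sentinel is a cell, and so is~$C_3$. For each~$x$, the bloc
$O_x\cup L_\ell$ is a cell, where $\ell\in\set{x,\neg x}$ is false
under~$\alpha$. The rivals $Z_{1,2},Z_{2,1}$ are in their standoff, and so are
$L_y,L_{\neg y}$ for each~$y$. All other teams rest.

Suppose that $T$ blocks~$\pi$. By Lemma~\ref{lem:object}, $T$ misses the
sentinel and every~$O_x$, and in particular it is proper. It misses $Z_{3,1}$
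and $Z_{3,2}$, whose cell is ideal. The cells of $D_3$ and of the false
$\vec x$-literals are high for these teams. A member of one of them could thus
gain only if $T$ contained both of her blocs. But her first bloc includes
$Z_{3,1}$ or some~$O_x$, so $T$ misses these teams too. Let $Q$ be the union of
all the teams just excluded.

We claim that $C_1\subseteq T$. Take any $i\in T$. If $i\in D_1$, her cell is
middle, so $T$ contains her first bloc~$C_1$. Otherwise, $i$ rests or is in a
standoff. By~\eqref{eq:rest} or Lemma~\ref{lem:rival}$(iii)$, $T$ then contains
one of her blocs other than her own team. Every such bloc contains~$C_1$ or
meets~$Q$, which proves the claim.

Let $\beta$ make $y$ true exactly if $L_y\subseteq T$. By
Lemma~\ref{lem:rival}$(iii)$, $T$ does not contain both $L_y$ and $L_{\neg y}$.
Since $T$ also misses the false $\vec x$-literals, every literal~$\ell$ with
$L_\ell\subseteq T$ is true under $\alpha$ and~$\beta$. If $E_v\subseteq T$,
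then by~\eqref{eq:rest} the proper coalition~$T$ contains the first or the
second bloc of~$E_v$. Induction from the leaves now shows that every node~$v$
with $E_v\subseteq T$ is true. As $E_r\subseteq C_1\subseteq T$, the
formula~$\psi$ is true, contrary to the choice of~$\alpha$.
\end{proof}

In particular, unless the polynomial hierarchy collapses, there is no finite
language whose core existence problem under conjunctive substitution is
NP-complete.

\section{Characterising Other Guarantees}

We turn to the remaining stability concepts, and then to the role of
conjunction.

\paragraph{Strict core, Nash, and individual stability}
A ranking on~$X$ is \emph{solitary} if $\emptyset$ is a best pattern, and
\emph{sociable} if $X\succeq\emptyset$. It is \emph{accommodating} if
\begin{enumerate}
\item[(A1)] there are no disjoint patterns $A$ and $B$ with
$A\succ B\succ\emptyset$, and
\item[(A2)] there are no patterns $A\subseteq W$ with $A\succ\emptyset\succ W$.
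\end{enumerate}
By~\eqref{eq:p}, substitution preserves all three properties. Every dichotomous
ranking is accommodating.

\begin{theorem}\label{thm:other}
Under conjunctive substitution, a language guarantees
\begin{enumerate}
\item[$(i)$] strict core stability if and only if its rankings are all
gregarious or all solitary;
\item[$(ii)$] Nash stability if and only if its rankings are all sociable or all
solitary;
\item[$(iii)$] individual stability if and only if its rankings are all sociable
or all accommodating.
\end{enumerate}
\end{theorem}

\begin{proof}
If all preferences are gregarious or all are solitary, one of the two trivial
partitions gives everyone a best coalition. If all are sociable, $\set N$ is
Nash stable, and hence individually stable.

Let all preferences be accommodating. We show by induction on~$|V|$ that the
game restricted to any $V\subseteq N$ has an individually stable partition, the
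empty set being trivial. Suppose first that every $i\in V$ strictly prefers some
subset of~$V$ to~$\set i$. Then $V\succeq_i\set i$ by~(A2), and $\set V$ is
individually stable. Otherwise, some $j\in V$ has $\set j$ as a best coalition
within~$V$. Start with $S=\set j$. As long as some $i\in V\setminus S$ has
$S\cup\set i\succ_i\set i$, with $S\cup\set i\succeq_k S$ for all $k\in S$, add
$i$ to~$S$. Complete the final~$S$ by an individually stable partition~$\pi'$ of
$V\setminus S$. Player~$j$ is still in a best coalition. The other members
of~$S$ strictly prefer it to being alone, so by~(A1) they have no move. Finally,
each $i\in V\setminus S$ has $\pi'(i)\succeq_i\set i$. If she had an accepted
move to~$S$, the construction of~$S$ would not have stopped. This proves the
`if' directions.

For the converses we give counterexamples. In each, the variables of player~$i$
that we do not mention are sent to $N\setminus\set i$.

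$(i)$ Suppose that some ranking is not gregarious and some ranking has a pattern
$A\succ\emptyset$. Let $N=Z\cup\set{1,2}$, where the pair~$Z$ objects to~$N$ as
in Section~\ref{sec:nec}. Players $1$ and~$2$ send $A$ to~$Z$. The pair~$Z$
blocks $\set N$. In any other partition, some $i\in\set{1,2}$ is not with both
members of~$Z$, and so has pattern~$\emptyset$. The coalition $Z\cup\set i$
gives her~$A$ and gives $Z$ a best pattern. It is therefore weakly blocking.

In $(ii)$ and $(iii)$, some ranking is not sociable. A player \emph{avoids} a
set~$H$ of other players if she sends all variables of that ranking to~$H$. She
is then indifferent among the coalitions that do not contain~$H$, and strictly
prefers them to those that do.

$(ii)$ Suppose also that some ranking has a pattern $A\succ\emptyset$. Let
$N=\set{1,2,3}$. Player~$2$ avoids $\set1$, player~$3$ avoids $\set2$, and
player~$1$ sends $A$ to $\set2$. In a Nash stable partition, player~$2$ must be
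alone. But then player~$1$ has pattern~$\emptyset$, and obtains~$A$ by joining
her.

$(iii)$ Suppose first that some ranking violates~(A1) with $A$ and~$B$. Take
players $q_j$ and~$h_j$, for $j$ modulo~$3$. Player~$h_j$ avoids
$\set{h_{j+1}}$. Player~$q_j$ sends $A$ to $\set{q_{j+1},h_{j+1}}$ and $B$ to
$\set{h_j}$. In an individually stable partition, the three players~$h_j$ are in
different cells. When some~$q_j$ joins a cell, the pattern of another player in
that cell can therefore change only from~$\emptyset$ to~$A$. So every move of
a~$q_j$ is accepted. Say that $q_j$ is \emph{at home} if she is with~$h_j$. If
$q_{j+1}$ is at home, stability puts $q_j$ in the same cell, so $q_j$ is not at
home. If $q_{j+1}$ is not at home, then $q_j$ must be, for otherwise she has
pattern~$\emptyset$ and obtains~$B$ by joining~$h_j$. These requirements cannot
be met around a cycle of length three.

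Suppose instead that some ranking violates~(A2) with $A\subseteq W$. Take
players $1,2,3$, counted modulo~$3$, and a further player who avoids
$\set{1,2,3}$. Player~$j$ sends $A$ to $\set{j+1}$ and $W\setminus A$ to
$\set{j+1,j+2}$. The further player leaves the grand coalition, and each of
$1,2,3$ leaves the cell $\set{1,2,3}$. In every other partition, there is a~$j$
such that $j+1$ is with neither $j$ nor $j+2$. By joining her, player~$j$
improves from~$\emptyset$ to~$A$, and no pattern in the cell that she joins
changes. The move is thus accepted.
\end{proof}

\paragraph{Substituting single atoms}
One might hope that Theorem~\ref{thm:main} remains true when variables may be
replaced by single atoms only. The language of our running example shows that it
does not.

\begin{proposition}\label{prop:atomic}
Every $\set{\Ror,\Rno}$-game in which all sets $\sigma_i(x)$ are singletons has
a non-empty core.
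\end{proposition}
\begin{proof}
As long as possible, remove a coalition of $\Rno$-players that gives all of its
members the pattern~$a$, and make it a cell. These players never block. Give
each remaining $\Rno$-player~$e$ a cell of her own, and let $z(e)$ be the player
that she substitutes for~$b$.

An $\Ror$-player~$i$ names at most two \emph{targets}, and she judges a
coalition by the best target in it. We place these players by top trading cycles
\citep{SS74}. A target of~$i$ is \emph{available} if it is an unplaced
$\Ror$-player, or a remaining $\Rno$-player~$e$ with $z(e)\neq i$. In each step,
every unplaced player points to her best available target. If some player has
none, she is placed alone. Failing that, if some player points to an
$\Rno$-player, she joins that player's cell. Failing that too, the pointers
contain a cycle, which becomes a cell.

Suppose that $T$ blocks the resulting partition. No remaining $\Rno$-player~$e$
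shares a cell with $z(e)$. So if $e\in T$, she has pattern~$a$ in~$T$, and
$z(e)\notin T$. By the initial removals, $T$ must contain an $\Ror$-player. Let
$i$ be one that was placed earliest. All her targets in~$T$ were available at
that step, so she does not strictly prefer~$T$ to her cell, a contradiction.
\end{proof}

\section{Related Work and Conclusions}

Our setting comes from \citet{AHLW}, who introduced the atoms~$ij$, used
substitution to describe deviations, and proved that dichotomous preferences
yield a non-empty core. Classifying a problem by the templates from which its
instances are built follows the example of \citet{Schaefer}.

Many conditions for a non-empty core concern a whole profile of preferences.
Examples are the weak top coalition property \citep{BKS01}, ordinal balancedness
\citep{BJ02}, and the characterisations of \citet{Iehle} and \citet{Pycia}.
Conditions on each player separately were studied by \citet{AR04}, by
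\citet{ARM06}, whose intersection responsiveness is a forerunner of
mergeability, and by \citet{Papai}. P\'apai's Intersection Restriction asks that
the intersection of two coalitions that are better than being alone be weakly
preferred to at least one of them. For strict preferences, the existence
statement implied by Proposition~\ref{prop:merge} is thus hers. Mergeability
exempts pairs of tied coalitions, and this is what admits arbitrary dichotomous
preferences. The principal additions made here are the splittable class, the
proof that the three classes are exhaustive under conjunctive substitution, and
the complexity dichotomy.

The removal of a minimal coalition in Proposition~\ref{prop:split} resembles the
top covering algorithm of \citet{AR04}. \citet{Peters16} proved that dichotomous
preferences guarantee individual stability, and the accommodating case of
Theorem~\ref{thm:other} extends this result. The six-player game in that proof
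is modelled on the coordination games without equilibria of \citet{ASW}.

Completeness for $\Sigma_2^p$ was established for the core of additively
separable games by \citet{Woeginger}, and for the strict core of additively
separable and Boolean hedonic games by \citet{Peters17}. Our reduction shares
their plan, in which the partition encodes the existential variables and a
blocking coalition encodes the universal ones. \citet{PE15} gave general
conditions under which stability problems are NP-hard, and asked for a
counterpart at the second level of the polynomial hierarchy.
Theorem~\ref{thm:complexity} supplies one for the core under conjunctive
substitution.

Two directions remain open. The first is to weaken the closure assumption. Our
results do not classify additively separable preferences, which are not closed
under conjunctive substitution. Nor do they cover guarantees that rest on the
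size of coalitions, such as bottom responsiveness \citep[see][]{AB12}.
Proposition~\ref{prop:atomic} shows that a classification for single atoms would
need at least one further case. The second direction is to determine for which
mergeable and splittable languages a core stable partition can be found in
polynomial time without a SAT oracle.

\begin{thebibliography}{99}

\bibitem[Alcalde and Revilla(2004)]{AR04}
J.~Alcalde and P.~Revilla.
\newblock Researching with whom? Stability and manipulation.
\newblock \emph{Journal of Mathematical Economics}, 40(8):869--887, 2004.

\bibitem[Alcalde and Romero-Medina(2006)]{ARM06}
J.~Alcalde and A.~Romero-Medina.
\newblock Coalition formation and stability.
\newblock \emph{Social Choice and Welfare}, 27(2):365--375, 2006.

\bibitem[Apt et~al.(2015)Apt, Simon, and Wojtczak]{ASW}
K.~R. Apt, S.~Simon, and D.~Wojtczak.
\newblock Coordination games on directed graphs.
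\newblock In \emph{Proceedings of TARK}, 2015.

\bibitem[Aziz and Brandl(2012)]{AB12}
H.~Aziz and F.~Brandl.
\newblock Existence of stability in hedonic coalition formation games.
\newblock In \emph{Proceedings of AAMAS}, pages 763--770, 2012.

\bibitem[Aziz et~al.(2015)Aziz, Harrenstein, Lang, and Wooldridge]{AHLW}
H.~Aziz, P.~Harrenstein, J.~Lang, and M.~Wooldridge.
\newblock Boolean hedonic games.
\newblock arXiv preprint, September 2015. Also in \emph{Proceedings of KR}, 2016.

\bibitem[Banerjee et~al.(2001)Banerjee, Konishi, and S{\"o}nmez]{BKS01}
S.~Banerjee, H.~Konishi, and T.~S{\"o}nmez.
\newblock Core in a simple coalition formation game.
\newblock \emph{Social Choice and Welfare}, 18(1):135--153, 2001.

\bibitem[Bogomolnaia and Jackson(2002)]{BJ02}
A.~Bogomolnaia and M.~O. Jackson.
\newblock The stability of hedonic coalition structures.
\newblock \emph{Games and Economic Behavior}, 38(2):201--230, 2002.

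\bibitem[Dr{\`e}ze and Greenberg(1980)]{DG80}
J.~H. Dr{\`e}ze and J.~Greenberg.
\newblock Hedonic coalitions: Optimality and stability.
\newblock \emph{Econometrica}, 48(4):987--1003, 1980.

\bibitem[Gale and Shapley(1962)]{GS62}
D.~Gale and L.~S. Shapley.
\newblock College admissions and the stability of marriage.
\newblock \emph{American Mathematical Monthly}, 69(1):9--15, 1962.

\bibitem[Iehl{\'e}(2007)]{Iehle}
V.~Iehl{\'e}.
\newblock The core-partition of a hedonic game.
\newblock \emph{Mathematical Social Sciences}, 54(2):176--185, 2007.

\bibitem[P{\'a}pai(2013)]{Papai}
S.~P{\'a}pai.
\newblock Individual preference restrictions in hedonic coalition formation
games.
\newblock Working paper, January 2013.

\bibitem[Peters(2016)]{Peters16}
D.~Peters.
\newblock Complexity of hedonic games with dichotomous preferences.
\newblock In \emph{Proceedings of AAAI}, 2016.

\bibitem[Peters(2017)]{Peters17}
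D.~Peters.
\newblock Precise complexity of the core in dichotomous and additive hedonic
games.
\newblock In \emph{Proceedings of ADT}, 2017. arXiv:1509.02333.

\bibitem[Peters and Elkind(2015)]{PE15}
D.~Peters and E.~Elkind.
\newblock Simple causes of complexity in hedonic games.
\newblock In \emph{Proceedings of IJCAI}, 2015. arXiv:1507.03474.

\bibitem[Pycia(2012)]{Pycia}
M.~Pycia.
\newblock Stability and preference alignment in matching and coalition formation.
\newblock \emph{Econometrica}, 80(1):323--362, 2012.

\bibitem[Schaefer(1978)]{Schaefer}
T.~J. Schaefer.
\newblock The complexity of satisfiability problems.
\newblock In \emph{Proceedings of STOC}, pages 216--226, 1978.

\bibitem[Shapley and Scarf(1974)]{SS74}
L.~S. Shapley and H.~Scarf.
\newblock On cores and indivisibility.
\newblock \emph{Journal of Mathematical Economics}, 1(1):23--37, 1974.

\bibitem[Stockmeyer(1976)]{Stock}
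L.~J. Stockmeyer.
\newblock The polynomial-time hierarchy.
\newblock \emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem[Woeginger(2013)]{Woeginger}
G.~J. Woeginger.
\newblock A hardness result for core stability in additive hedonic games.
\newblock \emph{Mathematical Social Sciences}, 65(2):101--104, 2013.

\end{thebibliography}
\end{document}
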